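# Linear Layers in Non-Linear Networks: Doubly Exponential Acceleration by Overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a weight matrix by a product of matrices leaves the expressiveness of a network unchanged, yet has been observed to speed up training. We prove that in a non-linear network the speedup can be doubly exponential. We study a wide two-layer network trained by one-pass mini-batch SGD on a Gaussian single-index model in dimension $d$, with information exponent $k$ above an absolute constant. Under every learning rate schedule, the network needs $d^{k-1-o(1)}$ samples. After slightly more than $\log\log d$ identity-initialized linear layers are inserted, SGD with a constant learning rate succeeds in $\log_2\log d+O(1)$ iterations and $d\cdot\mathrm{polylog}(d)$ samples. This is nearly optimal, and far below the $d^{k/2}$ suggested by correlational query bounds. The cause is a closed-form recursion through which the linear layers repeatedly square the covariance of the gradient noise.

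## 1 Introduction

Can layers that add no expressive power make a hard problem easy?

Arora, Cohen and Hazan (2018) proposed inserting linear layers as a way to separate the effect of depth on optimization from its effect on expressiveness. For linear models and infinitesimal learning rates, they showed that such layers act as a preconditioner. In an experiment they also found that the same device accelerates a non-linear network. They left open both the analysis of non-linear networks and a rigorous quantification of the speedup.

We address the two questions together, on a standard benchmark for feature learning. Inputs are Gaussian in $\mathbb R^d$, and labels depend on one hidden direction through a link function whose first non-zero Hermite coefficient has index $k$. A two-layer network using the link as its activation must find that direction. We compare two parameterizations of this network. They share the loss, the function class, the initial function, and the batch size $d\cdot\mathrm{polylog}(d)$.

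| | Iterations | Samples |
|---|---|---|
| Original network, any learning rate schedule | at least $d^{k-2-o(1)}$ | at least $d^{k-1-o(1)}$ |
| With linear layers, one constant learning rate | $\log_2\log d+O(1)$ | $d\cdot\mathrm{polylog}(d)$ |

Linear depth thus removes $k$ from the exponent altogether. All linear layers are trained simultaneously, and no sample is used twice. The separation holds under the $\ell_2$ loss for Hermite links, and under the $\ell_p$ loss with $p$ large enough for all polynomial links. In both cases our proof requires $k\ge17$, a constant we did not optimize. The result extends to labels that depend on several directions.

The mechanism is invisible to gradient flow. Near initialization a mini-batch gradient is almost pure noise, but its variance is larger, by a constant factor, along the hidden direction. The original network cannot exploit a constant factor. In the overparameterized network, the noise absorbed by one layer preconditions the noise absorbed by the next. The factor is then squared at every iteration, and exceeds $d$ after about $\log_2\log d$ iterations.

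Section 2 discusses earlier work, and Section 3 explains the mechanism in an idealized calculation. Section 4 fixes the setting. Section 5 derives the implicit dynamics, Section 6 gives the lower bound, and Section 7 establishes the acceleration. Section 8 concludes. Full proofs are in Appendix A.

## 2 Related Work

Analyses of acceleration by depth have concentrated on models that are linear in their input. Saxe et al. (2014) and Arora et al. (2018) study gradient flow. Watanabe et al. (2026) obtain depth-dependent scaling laws for training time. Tyurin (2025) proves a separation of $\tilde O(\sqrt d)$ against $\Omega(d)$ iterations on a dataset of two points. For non-linear networks, Guo et al. (2020) give further empirical evidence. Ziyin et al. (2024) show that the noise of SGD shapes the equilibria of factorized weights, whereas the effect studied here is transient.

Ben Arous et al. (2021) introduced the information exponent and showed that online SGD on one neuron needs about $d^{k-1}$ samples. Our lower bound adapts their comparison of drift and noise to interacting neurons and unrestricted learning rates. Abbe et al. (2023) conjectured the same rate for fully connected networks, and Barzilai and Shamir (2026) prove related lower bounds. The rate $d^{k/2}$ can be reached by smoothing the loss (Damian et al., 2023) or by averaging Langevin dynamics (Wei et al., 2026). Ding et al. (2025) use overparameterization for a related purpose in tensor PCA.

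Correlational query bounds (Damian et al., 2023) suggest $d^{k/2}$ as a barrier for gradient methods on the $\ell_2$ loss. They treat sampling noise as adversarial, so they do not formally apply to SGD. Known ways around them include networks designed to emulate other algorithms (Abbe et al., 2021), reuse of batches (Dandi et al., 2024; Lee et al., 2024), and layer-wise updates on two time scales (Tsiolis et al., 2025). Here only the parameterization is changed.

The estimator that emerges, the top eigenspace of a label-weighted covariance matrix, is classical (Netrapalli et al., 2013; Mondelli and Montanari, 2018; Chen and Meka, 2020). The study of a few large steps with batch size near $d$ follows Ba et al. (2022). Our contribution is to show that linear depth makes plain SGD compute this estimator.

## 3 Warmup: Squaring the Noise

The calculation in this section rests on idealizations, which later sections replace by estimates.

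Let the rows of $W\in\mathbb R^{n\times d}$ be the weight vectors of $n\gg d$ neurons, with $W^\top W=I$ initially. Let $\theta$ be the hidden direction. Suppose that each gradient step $G\in\mathbb R^{n\times d}$ satisfies
$$G^\top G=h\Sigma,\qquad \Sigma=I+(\lambda-1)\theta\theta^\top,\qquad\lambda>1 .$$
Suppose also that its columns are orthogonal to those of the initial matrix and of all earlier steps.

For the neurons to point along $\pm\theta$, the top eigenvalue of $W^\top W$ must exceed the others by a factor much larger than $d$. Without overparameterization, $t$ steps give $W^\top W=I+th\Sigma$. The factor never exceeds $\lambda$.

Now write $W=W_2W_1$, with $W_2=I$ initially. A step on both factors moves the product by $G(I+W_1^\top W_1)$. Since $W_1^\top W_1=I+th\Sigma$, the matrix $W^\top W$ grows by $h\Sigma(2I+th\Sigma)^2$, which is cubic in $\Sigma$. A third layer gives degree seven, and Theorem 1 below yields the general pattern.

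**Observation 1.** *Under these idealizations, after $t$ steps at depth $N$, the matrix $W^\top W$ is a polynomial in $\Sigma$ of degree $2^{\min\{N,t\}}-1$ with non-negative coefficients.*

A degree of order $\log d$ suffices to isolate $\theta$. This suggests that depth and time of order $\log\log d$ are enough.

## 4 Overparameterized Non-Linear Networks

**Data.** Let $\theta_1,\dots,\theta_r$ be an orthonormal basis of an unknown subspace $V\subset\mathbb R^d$, and let $\Pi$ be the orthogonal projection onto $V$. A sample consists of $x\sim\mathcal N(0,I_d)$ and
$$y=\phi(\langle\theta_1,x\rangle,\dots,\langle\theta_r,x\rangle)+\varsigma\xi .$$
Here $\phi$ is a non-constant polynomial, $\varsigma\ge0$, and $\xi\sim\mathcal N(0,1)$ is independent of $x$.

**Network.** Let $\sigma=\sum_{a\ge k}c_a\mathrm{He}_a$ be a polynomial, expanded in the Hermite basis, with $c_k\ne0$. For $W\in\mathbb R^{n\times d}$ with rows $w_j$, put $\hat w_j=w_j/\|w_j\|$ (zero if $w_j=0$), and
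$$f_W(x)=\frac1n\sum_{j=1}^n\sigma(\langle\hat w_j,x\rangle),\qquad L(W)=\frac1p\,\mathbb E\,(f_W(x)-y)^p ,$$
where $p\ge2$ is even. Dividing by $\|w_j\|$ amounts to batch normalization with population statistics. The benchmark of Section 1 is the case $r=1$, $\phi=\sigma$. We measure feature learning by the *alignment*
$$\mathcal A(W)=\frac1n\sum_{j=1}^n\|\Pi\hat w_j\|^2\in[0,1].$$

Throughout, $r,\phi,\varsigma,\sigma,p$ are fixed, $d\to\infty$, and we assume
$$k\ge17,\qquad d^k\le n\le d^{O(1)} .$$
Constants denoted by $C$ may depend on the fixed quantities, but not on $d$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms.

**Training.** At depth $N$ we replace $W$ by the end-to-end matrix $W_e=W_N\cdots W_1$. The matrix $W_1\in\mathbb R^{n\times d}$ starts with independent $\mathcal N(0,1/n)$ entries, and $W_2,\dots,W_N\in\mathbb R^{n\times n}$ start at the identity. Depth one is the original network. Write $W_{b:a}=W_b\cdots W_a$, with empty products equal to the identity.

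Each iteration draws $B$ fresh samples, with average loss $\hat L$. Setting $G=-\eta\nabla\hat L(W_e)$, SGD with learning rate $\eta$ reads
$$W_m\leftarrow W_m+W_{N:m+1}^\top\,G\,W_{m-1:1}^\top,\qquad m=1,\dots,N. \tag{1}$$

The noise covariance will be governed by
$$\Sigma=\frac{\mathbb E[y^{2p-2}xx^\top]}{\mathbb E[y^{2p-2}]},\qquad\lambda=\|\Sigma\| .$$
This matrix is the identity on $V^\perp$. Its restriction to $V$ is positive definite and does not depend on $d$. Acceleration will require $\lambda>1$.

**Claim 1.** *We have $\lambda>1$ in each of the following cases:*

1. *$p=2$, $r=1$ and $\phi=\mathrm{He}_k/\sqrt{k!}$;*
2. *$\phi$ is any polynomial of degree at least two, and $p$ is large enough.*

*Proof.* In the first case, the Hermite recurrence gives $\mathbb E[z^2\phi(z)^2]=2k+1$ for standard Gaussian $z$. Hence $\lambda=1+2k/(1+\varsigma^2)$.

In the second case, let $z\in\mathbb R^r$ be the argument of $\phi$, and let $q=2p-2$. Pick a unit vector $u$ at which the leading form of $\phi$ is non-zero. For large $q$, the unit ball around $\sqrt q\,u$ has Gaussian measure at least $e^{-Cq}$, and $|\phi|\ge q/C$ on it. Thus $\|y\|_{L^q}\ge q/C$, whereas $\|y\mathbf 1_{\|z\|^2\le2r}\|_{L^q}\le C\sqrt q$. More than half of $\mathbb E y^q$ therefore comes from the event $\|z\|^2>2r$. So the trace of $\Sigma$ on $V$ exceeds $r$. ∎

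## 5 Implicit Dynamics of Stochastic Gradient Descent

Say that a subspace $\mathcal S\subseteq\mathbb R^n$ *carries* the network if it contains the columns of $W_1$, and the rows and columns of $W_m-I$ for all $m\ge2$. By (1), the network is always carried by the column span of the initial $W_1$ and the past gradients. Define the $d\times d$ matrices
$$K_m=W_{m:1}^\top W_{m:1},\qquad P_m=K_0+\dots+K_{m-1},\qquad K_0=I .$$
The next theorem is deterministic and does not require a small learning rate.

**Theorem 1.** *Let $\mathcal S$ carry the network, and let $M\ge1$ bound all the norms $\|W_{b:a}\|$. Let $\epsilon$ be the Frobenius norm of the projection of $G$ onto $\mathcal S$, and assume $NM^3\epsilon\le1/2$. Denote quantities after step (1) by primes. Then for $1\le a\le b\le N$,*
$$\Big\|W'_{b:a}-W_{b:a}-G\sum_{m=a}^bW_{m-1:1}^\top W_{m-1:a}\Big\|_F\le4N^2(1+\|G\|)M^5\epsilon . \tag{2}$$
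*In particular, if $\epsilon=0$ then*
$$W_e'=W_e+GP_N,\qquad K_m'=K_m+P_m\,G^\top G\,P_m . \tag{3}$$

*Proof (sketch; see Appendix A.1).* The added layers act as the identity on $\mathcal S^\perp$, and $W_{m:1}^\top$ annihilates $\mathcal S^\perp$ for $m\ge1$. In the expanded product of the updated layers, each occurrence of $G$ after the first therefore costs a factor of $\epsilon$. ∎

For balanced weights one has $K_m=(W_e^\top W_e)^{m/N}$, and these are the right-hand factors in the preconditioner of Arora et al. (2018). In (3), however, the entire change in $K_m$ is of order $\eta^2$, so a continuous-time analysis discards it.

Equation (3) also sharpens the analogy with AdaGrad. Both methods build a preconditioner by accumulating $G^\top G$. AdaGrad damps directions with a large second moment, while depth amplifies them.

## 6 The Effect of Depth Cannot Be Attained via Learning Rates

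A speedup from depth might merely reflect a larger effective learning rate. We rule this out by allowing the original network every schedule.

**Theorem 2.** *Fix $\varepsilon\in(0,1/4]$. Train the original network ($N=1$) with any batch size $B\ge d$. Allow arbitrary non-negative learning rates, which may vary across iterations and neurons and may depend on earlier batches. With probability $1-o(1)$, every iterate $t$ with $tB\le d^{(k-1)(1-2\varepsilon)}$ satisfies*
$$\max_j\|\Pi\hat w_j^{(t)}\|\le d^{-1/2+\varepsilon},\qquad L(W^{(t)})=\tfrac1p\mathbb E y^p+o(1).$$

Thus no neuron finds $V$, and the loss stays at that of the zero predictor.

*Proof (sketch; see Appendix A.2).* We track the overlaps of the neurons with $V$ and with one another. While all are at most $\Lambda$, the expected gradient has size $O(\Lambda^{k-1})$. Its effect on an overlap is linear in the step size. The noise contracts the overlap at a rate quadratic in the step size. Maximizing the difference gives a growth bound that holds for every schedule. ∎

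## 7 Doubly Exponential Acceleration

We now state the main result.

**Theorem 3.** *Assume $\lambda>1$. Let $B=\lceil d\log^c d\rceil$ for a sufficiently large constant $c$, and let the depth satisfy*
$$N/\log\log d\to\infty,\qquad N\le\log d .$$
*There are a time $T=\log_2\log d+O(1)$ and a learning rate $\eta=d^{1+o(1)}$, both independent of $V$, for which SGD satisfies*
$$\mathcal A\big(W_e^{(T+1)}\big)\to1\quad\text{in probability.}$$
*If moreover $r=1$ and $\phi=\sigma$ is even, then $L(W_e^{(T+1)})$ converges in probability to the smallest loss attainable by any predictor.*

*Proof (sketch; see Appendix A.3).* While the neurons are nearly orthogonal, a fresh gradient is nearly orthogonal to the carrying subspace, and $G^\top G$ is nearly proportional to $\Sigma$. Theorem 1 then reduces training to a recursion on polynomials in $\Sigma$. Normalization keeps their values at $1$ below $d^{o(1)}$, while their values at $\lambda$ are repeatedly squared.

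We choose $\eta$ so that at time $T$ the value at $\lambda$ is slightly above $\sqrt d$. The neurons are still nearly orthogonal at that time, so the recursion applies once more. This last squaring takes the value past $d$. ∎

For example, take $\phi=\sigma=\mathrm{He}_k/\sqrt{k!}$ with $k\ge18$ even, and the $\ell_2$ loss. The overparameterized network reaches vanishing excess loss in $O(\log\log d)$ iterations. With the same batches, the original network makes no progress for $d^{k-2-o(1)}$ iterations.

The saving carries over to running time. Each update in (1) has rank at most $d$. If the added layers are stored as the identity plus these updates, an iteration costs $nd^2\,\mathrm{polylog}(d)$ operations, as it does for the original network. The learning rate has to be tuned, but a geometric grid of $\mathrm{polylog}(d)$ values contains a suitable one (Lemma 3).

## 8 Conclusion

A few identity-initialized linear layers can reduce the sample complexity of one-pass SGD from an arbitrarily large power of the dimension to nearly linear. They do so by turning gradient noise into a spectral method, through terms that vanish under gradient flow.

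The result is asymptotic and has definite limits. It uses normalized neurons, a fixed output layer, polynomial width, and an activation with no Hermite components below degree 17. The guarantee concerns a prescribed iterate, and we do not analyze training beyond it. For activations such as ReLU, low-degree components make successive gradients overlap, so (3) no longer applies. Does depth amplify the informative part of the noise in that case too?

## References

- Abbe, E., Boix-Adserà, E., Misiakiewicz, T. (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*.
- Abbe, E., Kamath, P., Malach, E., Sandon, C., Srebro, N. (2021). On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*.
- Arora, S., Cohen, N., Hazan, E. (2018). On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*.
- Ba, J., Erdogdu, M., Suzuki, T., Wang, Z., Wu, D., Yang, G. (2022). High-dimensional asymptotics of feature learning. *NeurIPS*.
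- Barzilai, D., Shamir, O. (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- Ben Arous, G., Gheissari, R., Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*.
- Chen, S., Meka, R. (2020). Learning polynomials of few relevant dimensions. *COLT*.
- Damian, A., Nichani, E., Ge, R., Lee, J. D. (2023). Smoothing the landscape boosts the signal for SGD. *NeurIPS*.
- Dandi, Y., Troiani, E., Arnaboldi, L., Pesce, L., Zdeborová, L., Krzakala, F. (2024). The benefits of reusing batches for gradient descent in two-layer networks. *ICML*.
- Ding, S., Gu, Y., Liu, Y., Fang, C. (2025). Near-optimal tensor PCA via normalized stochastic gradient ascent with overparameterization. arXiv:2510.14329.
- Guo, S., Alvarez, J., Salzmann, M. (2020). ExpandNets: linear over-parameterization to train compact convolutional networks. *NeurIPS*.
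- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Lee, J. D., Oko, K., Suzuki, T., Wu, D. (2024). Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. *NeurIPS*.
- Mondelli, M., Montanari, A. (2018). Fundamental limits of weak recovery with applications to phase retrieval. *COLT*.
- Netrapalli, P., Jain, P., Sanghavi, S. (2013). Phase retrieval using alternating minimization. *NeurIPS*.
- Saxe, A., McClelland, J., Ganguli, S. (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Tsiolis, K., Mousavi-Hosseini, A., Erdogdu, M. (2025). From information to generative exponent: learning rate induces phase transitions in SGD. *NeurIPS*.
- Tyurin, A. (2025). Gradient descent as a perceptron algorithm. arXiv:2512.11587.
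- Watanabe, T., Karakida, R., Teramae, J. (2026). Depth improves training-time scaling for difficult tasks in deep linear networks. arXiv:2610.35514.
- Wei, S., Damian, A., Lee, J. D. (2026). Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028.
- Ziyin, L., Wang, M., Li, H., Wu, L. (2024). Parameter symmetry and noise equilibrium of stochastic gradient descent. *NeurIPS*.

## A Deferred Proofs

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$. Polynomially many such events may be intersected. Besides the Berry–Esseen theorem, we use two standard results.

**Hypercontractivity** (Janson, 1997). A polynomial $F$ of degree $D$ in Gaussian variables satisfies $\|F\|_{L^q}\le(q-1)^{D/2}\|F\|_{L^2}$ for $q\ge2$. For bounded $D$, an $L^2$ bound therefore extends to every fixed $L^q$, and $|F|\le(\log d)^C\|F\|_{L^2}$ w.o.p.

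**Matrix Bernstein** (Tropp, 2012). Let $z_1,\dots,z_B\in\mathbb R^d$ be i.i.d., with $\|z_1\|^2\le R$ and $\|\mathbb Ez_1z_1^\top\|=O(1)$. With probability at least $1-2de^{-u}$,
$$\Big\|\frac1B\sum_\nu z_\nu z_\nu^\top-\mathbb Ez_1z_1^\top\Big\|\le C\big(\sqrt{Ru/B}+Ru/B\big).$$

### A.1 Proof of Theorem 1

Write $G=G^\parallel+G^\perp$, with columns in $\mathcal S$ and $\mathcal S^\perp$ respectively. For $m\ge2$, both $W_m$ and $W_m^\top$ fix $G^\perp$. For $m\ge1$, the columns of $W_{m:1}$ lie in $\mathcal S$, so $W_{m:1}^\top G^\perp=0$.

Expand $W'_{b:a}$ using (1). The term that takes the increment at layers $m_1>\dots>m_s$ is
$$\Big[W_{b:m_1+1}W_{N:m_1+1}^\top G\Big]\prod_{i=2}^s\Big[W_{m_{i-1}-1:1}^\top W_{m_{i-1}-1:m_i+1}W_{N:m_i+1}^\top G\Big]\Big[W_{m_s-1:1}^\top W_{m_s-1:a}\Big].$$
The first bracket differs from $G$ by at most $2M^2\epsilon\le1$ in Frobenius norm. In each middle bracket $m_{i-1}\ge2$, so $G^\perp$ drops out and the Frobenius norm is at most $M^3\epsilon$. The last bracket has spectral norm at most $M^2$.

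The terms with $s=1$ thus give the sum in (2), up to an error of $2NM^4\epsilon$. Those with $s\ge2$ contribute at most
$$\sum_{s\ge2}N^s(1+\|G\|)(M^3\epsilon)^{s-1}M^2\le2N^2(1+\|G\|)M^5\epsilon .$$
This proves (2). For $\epsilon=0$ and $a=1$ it gives $W'_{m:1}=W_{m:1}+GP_m$. Since $W_{m:1}^\top G=0$, Equation (3) follows. ∎

### A.2 Proof of Theorem 2

We first introduce notation for the gradient, which Appendix A.3 also uses. Let $c_*^2=\mathbb Ey^{2p-2}\cdot\mathbb E\sigma'(z)^2$, with $z\sim\mathcal N(0,1)$. For one sample, set
$$\rho=(y-f_W(x))^{p-1},\qquad\sigma_j'=\sigma'(\langle\hat w_j,x\rangle),\qquad\zeta_j=\rho\sigma_j'/c_*,$$
$$x^{(j)}=x-\langle\hat w_j,x\rangle\hat w_j,\qquad v_j=\zeta_jx^{(j)} .$$
Index the samples of a batch by $\nu$. Row $j$ of $G$ is then
$$\frac{\eta c_*}{n\sqrt B\,\|w_j\|}\,g_j,\qquad\text{where}\quad g_j=\frac1{\sqrt B}\sum_{\nu=1}^Bv_{j\nu}\ \perp\ \hat w_j . \tag{4}$$
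Given $W$, the entries of $g_j$ are Gaussian polynomials of bounded degree. Call $W$ *$\Lambda$-spread* if $|\langle\hat w_i,\hat w_j\rangle|\le\Lambda$ and $\|\Pi\hat w_j\|\le\Lambda$ for all $i\ne j$. Lemma 1 below gives the moments of $g_j$ for such $W$.

Put $\Lambda=d^{-1/2+\varepsilon}$ and $T'=\Lambda^{2-2k}/B$. The theorem concerns the iterates $t\le T'$. The initialization is $\Lambda$-spread w.o.p., so we may assume $T'\ge1$. Let $\tau$ be the first time at which $W$ is not $\Lambda$-spread. By Lemma 1(c), it suffices to show that $\tau>T'$ with probability $1-o(1)$.

Condition on the past at a time $t<\tau$. By (4),
$$\hat w_j'=\chi_j(\hat w_j+\gamma_jg_j),\qquad\chi_j=(1+\gamma_j^2\|g_j\|^2)^{-1/2},$$
where $\gamma_j\ge0$ is determined by the past. Regard $\theta_1,\dots,\theta_r$ as additional neurons with $\gamma=0$ and $g=0$. Fix a true neuron $j$ and any other neuron $i$, and let $X=\langle\hat w_i,\hat w_j\rangle$. Then $X'=\chi X+U$, where
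$$\chi=\chi_i\chi_j,\qquad U=\chi U_0,\qquad U_0=\gamma_i\langle g_i,\hat w_j\rangle+\gamma_j\langle g_j,\hat w_i\rangle+\gamma_i\gamma_j\langle g_i,g_j\rangle .$$
Let $\omega=\min\{1,\sqrt d\max(\gamma_i,\gamma_j)\}$. We claim that for every fixed $q$,
$$\mathbb E(1-\chi)\ge\frac{\omega^2}{10},\quad\|1-\chi\|_{L^2}\le C\omega^2,\quad\|U\|_{L^q}\le\frac{C\omega}{\sqrt d},\quad|\mathbb EU|\le\frac{C\omega}{\sqrt{dT'}}+\frac{C\omega^2}{\sqrt d}. \tag{5}$$

For true neurons, Lemma 1(b) with $Q=I$ gives $\|g_j\|^2\ge d/2$ w.o.p. It also bounds the $L^q$ norms of $\|g_j\|^2$ and $\langle g_i,g_j\rangle$ by $Cd$ and $C\sqrt d$. The first two inequalities in (5) follow.

If $\omega<1$, Lemma 1 gives the last two inequalities for $U_0$. They pass to $U$ because $|U|\le|U_0|$ and $|\mathbb E(U-U_0)|\le\|1-\chi\|_{L^2}\|U_0\|_{L^2}$. If $\omega=1$, then $\chi_i\gamma_i$ and $\chi_j\gamma_j$ are at most $\sqrt{2/d}$ w.o.p., and $|U|\le2$ always. Hence $\|U\|_{L^q}\le C/\sqrt d$, which gives both inequalities.

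Let $q\ge4$ be even. Expanding $(\chi X+U)^q$ and using (5),
$$\mathbb EX'^q\le\Big(1-\frac{\omega^2}{10}\Big)X^q+\frac{C\omega|X|^{q-1}}{\sqrt{dT'}}+C\omega^2\sum_{a=1}^q|X|^{q-a}d^{-a/2}.$$
By Young's inequality, the last term is at most $\omega^2X^q/20+Cd^{-q/2}$. The middle term is at most
$$\frac{\omega^2X^q}{20}+\frac{CX^{q-2}}{dT'}\le\frac{\omega^2X^q}{20}+\frac{X^q+Cd^{-q/2}}{T'} .$$
Therefore $\mathbb EX'^q\le(1+1/T')X^q+Cd^{-q/2}$, whatever the learning rates.

Initially $\mathbb EX^q\le Cd^{-q/2}$. At time $\min\{\tau,\lfloor T'\rfloor\}$ we thus have $\mathbb EX^q\le CT'd^{-q/2}$. If $\tau\le T'$, some pair has $|X|>\Lambda/\sqrt r$ at that time. Markov's inequality and a union bound give
$$\Pr(\tau\le T')\le Cn^2T'd^{-q\varepsilon},$$
which tends to zero for a large enough constant $q$. ∎

**Lemma 1.** *Let $W$ be $\Lambda$-spread, with $d^{-1/2}\le\Lambda\le d^{-0.248}$ and $d\le B\le\Lambda^{2-2k}$. For $i\ne j$, every vector $u$ and every symmetric matrix $Q$:*

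*(a)* $\|\mathbb Eg_j\|\le C\sqrt B\Lambda^{k-1}$ *and* $\|\langle u,g_j\rangle\|_{L^2}\le C\|u\|$;

*(b)* $\|g_i^\top Qg_j\|_{L^2}\le C\|Q\|_F$ *and* $\|g_j^\top Qg_j-\operatorname{tr}Q\|_{L^2}\le C\|Q\|_F+C\Lambda|\operatorname{tr}Q|$;

*(c)* $\|f_W\|_{L^2}\le C\Lambda^{k/2}$.

*Proof.* Let $F$ be a polynomial, of bounded degree and with bounded coefficients, in $\xi$ and in boundedly many forms $\langle u,x\rangle$ with $\|u\|\le1$ and $|\langle u,\hat w_j\rangle|\le\Lambda$. Gaussian integration by parts gives
$$\big|\mathbb E[F\cdot\mathrm{He}_a(\langle\hat w_j,x\rangle)]\big|=\big|\mathbb E\,\partial_{\hat w_j}^aF\big|\le C\Lambda^a. \tag{6}$$
The same holds for averages of such polynomials. Taking $F=\sigma(\langle\hat w_i,x\rangle)$ and using $1/n\le\Lambda^{2k}$ proves (c). It follows that $\|\rho-y^{p-1}\|_{L^2}\le C\Lambda^{k/2}$.

Deleting neuron $j$ from $f_W$ changes $\rho$ by $O(1/n)$ in every fixed $L^q$. After this deletion, $\rho$ and $\rho^2$ are averages of polynomials covered by (6). The expansion of $\sigma'$ starts at degree $k-1$, and that of $\sigma'^2-\mathbb E\sigma'^2$ has no constant term. Hence
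$$\|\mathbb Ev_j\|\le C\Lambda^{k-1},\qquad|\mathbb E\zeta_i\zeta_j|\le C\Lambda^{k-1},\qquad\mathbb E\zeta_j^2=1+O(\Lambda). \tag{7}$$
For the first bound we used that $\langle u,x^{(j)}\rangle$ is a linear form orthogonal to $\hat w_j$. Hölder's inequality gives $\mathbb Ev_jv_j^\top\preceq CI$, and (a) follows.

For (b), allow $i=j$ and write
$$g_i^\top Qg_j=\frac1B\sum_{\nu\ne\nu'}v_{i\nu}^\top Qv_{j\nu'}+\frac1B\sum_\nu\zeta_{i\nu}\zeta_{j\nu}\,x_\nu^{(i)\top}Qx_\nu^{(j)} .$$
In the first sum, split each $v$ into its mean and a centered part. Products of two centered parts are uncorrelated for distinct unordered pairs $\{\nu,\nu'\}$, so they contribute $O(\|Q\|_F)$ in $L^2$. The remaining products contribute $O(\|Q\|)$, because $\sqrt B\|\mathbb Ev_j\|\le C$.

In the second sum, $x^{(i)\top}Qx^{(j)}=\operatorname{tr}Q+O(\|Q\|_F)$ in every fixed $L^q$. The batch average of $\zeta_i\zeta_j$ is within $CB^{-1/2}$ of its mean in $L^2$. Part (b) now follows from (7), since $|\operatorname{tr}Q|\le\sqrt d\|Q\|_F$, $B\ge d$ and $\Lambda^{k-1}\le d^{-1/2}$. ∎

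### A.3 Proof of Theorem 3

**The scalar recursion.** Set
$$T=\Big\lceil\log_2\frac{4\log d}{\log\lambda}\Big\rceil,\qquad H=e^{T^3},\qquad\eta=\sqrt{hBd}/c_*,$$
with $h\in[1/H,H]$ to be chosen. Note that $N\le e^{O(T)}$ and $e^{T^{O(1)}}=d^{o(1)}$.

Define polynomials in a variable $s$ by $\kappa_{m,0}=1$ for $m\ge0$, and
$$\pi_{m,t}=\sum_{a=0}^{m-1}\kappa_{a,t},\qquad\kappa_{m,t+1}(s)=\kappa_{m,t}(s)+h_t\,s\,\pi_{m,t}(s)^2,\qquad h_t=\frac h{\kappa_{N,t}(1)} . \tag{8}$$
Their coefficients are non-negative, and non-decreasing in $m$ and $t$. Write $\alpha_t=\kappa_{N,t}(\lambda)$ and $\beta_t=\kappa_{N,t}(1)$. Lemma 3 below provides an $h$ with
$$d^{0.501}\le\pi_{N,T}(\lambda)\le d^{0.502}, \tag{9}$$
and shows that then, uniformly over $t\le T$,
$$\beta_t,\ h_t,\ h_t^{-1}\le d^{o(1)},\quad\prod_{u<t}\alpha_u\le d^{o(1)}\alpha_t,\quad\alpha_{T-1}\le d^{0.251+o(1)},\quad\alpha_T\le d^{0.502+o(1)} . \tag{10}$$
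Define $M_t=2H^t\prod_{u<t}\sqrt{\alpha_u}$. For large $d$, we have $M_t\le d^{0.126}$ when $t<T$, and $M_T\le d^{0.252}$.

**Approximation by polynomials in $\Sigma$.** For a polynomial $\pi$ with non-negative coefficients and $\delta\le1$, write $X\approx_\delta\pi$ if
$$X=\pi(\Sigma)+Y+Z,\qquad\|Y\|\le\delta\pi(1),\qquad\|Z\|_*\le\delta\pi(\lambda).$$
We have $\pi(\Sigma)=\pi(1)I+R$, where $R$ has range in $V$ and $\|R\|\le\pi(\lambda)$. Hence $X\approx_\delta\pi$ implies
$$\|X\|\le3\pi(\lambda),\quad\|X\|_F\le2\sqrt d\,\pi(1)+C\pi(\lambda),\quad|\operatorname{tr}X-d\pi(1)|\le\delta d\pi(1)+C\pi(\lambda). \tag{11}$$

The relation is preserved by sums. It is also preserved by products, with $\delta$ replaced by $C\delta$. To see this, expand $X_1X_2-(\pi_1\pi_2)(\Sigma)$. Every term contains a $Y$ or a $Z$. The terms containing no $R$ and no $Z$ have total spectral norm at most $3\delta(\pi_1\pi_2)(1)$. The others have total nuclear norm at most $C\delta(\pi_1\pi_2)(\lambda)$.

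**Induction hypothesis.** Let $\delta_t=C_1^t(\log d)^{C_0}\sqrt{d/B}$, where $C_0$ comes from Lemma 2 below and $C_1$ is a large constant. Since $C_1^T$ is polylogarithmic, a large enough $c$ ensures $\delta_T\le1/\log d$. Every fixed negative power of $d$ is $o(\delta_0)$.

Let $u_j$ be the rows of $\sqrt n\,W_e$. We show that w.o.p., at every time $t\le T$:

1. $K_m\approx_{\delta_t}\kappa_{m,t}$ for all $m\le N$.
2. $\|W_{b:a}\|\le M_t$ for all $a\le b$.
3. For all $i\ne j$,
$$\Big|\frac{\|u_j\|^2}{d\beta_t}-1\Big|\le\delta_t,\qquad|\langle u_i,u_j\rangle|\le(t+1)d^{0.7515},\qquad\|\Pi u_j\|\le(t+1)d^{0.2515}.$$

At $t=0$ the $u_j$ are independent standard Gaussian vectors and $n\ge d^k$, so all three statements hold w.o.p.

**The gradient at a time $t\le T$.** Assume the three statements at time $t$, and condition on the past. By statement 3, $W_e$ is $\Lambda$-spread with $\Lambda=d^{-0.248}$. By (4), row $j$ of $\sqrt n\,G$ is $\gamma_jg_j$, where
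$$\gamma_j^2=hd/\|u_j\|^2=h_t(1+O(\delta_t)).$$
Lemma 2(b) therefore gives, w.o.p.,
$$\|G^\top G-h_t\Sigma\|\le C\delta_th_t . \tag{12}$$

Let $\mathcal S_t$ be the column span of
$$\Gamma_t=\big[\,W_1^{(0)},\ G^{(0)}/\sqrt{h_0},\ \dots,\ G^{(t-1)}/\sqrt{h_{t-1}}\,\big].$$
It carries the network and has dimension at most $(T+1)d$. Let $\epsilon$ be as in Theorem 1. Summing Lemma 2(a) over an orthonormal basis of $\mathcal S_t$ gives
$$\mathbb E\epsilon^2\le Ch_tTd^2\Lambda^{k-1}\le d^{-1.968+o(1)},$$
where we used $k\ge17$. Hence $\epsilon\le d^{-0.98}$ w.o.p.

In particular $NM_t^3\epsilon\le d^{-0.2}$, so Theorem 1 applies. The error in (2) is at most $d^{-0.34}$ when $t<T$, and at most $d^{0.29}$ when $t=T$. With $P=P_N$, we obtain
$$u_j'=u_j+\gamma_jPg_j+e_j, \tag{13}$$
where the $e_j$ are the rows of $\sqrt n\,E$, and $E$ is the error matrix in (2) for $a=1$, $b=N$.

**Induction step, for $t<T$.** By (10) and (11), $\|P_m\|\le3N\alpha_t\le d^{0.251+o(1)}$. Also $\|W_{m:1}^\top GP_m\|\le NM_t^3\epsilon$ for $m\ge1$. Equation (2) thus yields
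$$\|K_m'-K_m-P_mG^\top GP_m\|\le d^{-0.08}.$$
Combining this with (8), (12) and the rules for sums and products gives $K_m'\approx_{C\delta_t}\kappa_{m,t+1}$. The constant $C$ does not depend on $C_1$. Statement 1 therefore follows when $C_1$ is large enough.

For statement 2, we have $\|W_{m:1}\|\le\sqrt{3\alpha_t}$ and $\|G\|\le C\sqrt H$. By (2),
$$\|W'_{b:a}\|\le M_t+CN\sqrt{H\alpha_t}\,M_t+1\le M_{t+1}.$$

For statement 3, we first bound each $e_j$. The columns of $E$ lie in $\mathcal S_{t+1}$. By (12) at times up to $t$, the diagonal blocks of $\Gamma_{t+1}^\top\Gamma_{t+1}$ are bounded below by a positive multiple of $I$. By the bounds on $\epsilon$, its off-diagonal blocks have norm at most $d^{-0.9}$. So the least singular value of $\Gamma_{t+1}$ is bounded below by a positive constant.

By Lemma 1(b), the rows of $\Gamma_{t+1}$ have squared norm at most $CTd/n$ w.o.p. The same bound, up to a constant, then holds for the rows of the projection onto $\mathcal S_{t+1}$. Hence
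$$\|e_j\|\le C\sqrt{Td}\,\|E\|\le d^{0.17}.$$

Next apply Lemma 1, together with (11) for $P^2\approx_{C\delta_t}\pi_{N,t}^2$. W.o.p., for all $i$ and $j$,
$$|\langle u_i,Pg_j\rangle|\le d^{0.751+o(1)},\qquad\|\Pi Pg_j\|\le d^{0.251+o(1)},$$
$$\|Pg_j\|^2=d\,\pi_{N,t}(1)^2(1+O(\delta_t)),\qquad|\langle Pg_i,Pg_j\rangle|\le d^{0.502+o(1)}\quad(i\ne j).$$
Substitute these into (13). The vectors $u_j+\gamma_jPg_j$ have norm $d^{1/2+o(1)}$, so the $e_j$ change inner products by at most $d^{0.68}$. This gives the last two bounds of statement 3 at time $t+1$. It also gives
$$\|u_j'\|^2=d\big(\beta_t+h_t\pi_{N,t}(1)^2\big)(1+O(\delta_t))=d\beta_{t+1}(1+O(\delta_t)).$$
The induction is complete.

**The last step.** At time $T$, write $\pi=\pi_{N,T}$ and $R=\pi(\Sigma)-\pi(1)I$, and set
$$S=\sqrt{h_T}\,\pi(\lambda)\ge d^{0.501-o(1)} .$$
Since $\pi(1)\le N\beta_T=d^{o(1)}$, statement 1 gives
$$\|P-R\|_F\le2\sqrt d\,\pi(1)+\delta_T\pi(\lambda)=o(\pi(\lambda)).$$
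By Lemma 1(a), $\mathbb E\|\gamma_j(P-R)g_j\|^2=o(S^2)$, uniformly in $j$. In addition, $\|u_j\|^2\le d^{1+o(1)}$ and $\frac1n\sum_j\|e_j\|^2\le d^{0.58}$. So (13) becomes
$$u_j'=\gamma_jRg_j+e_j',\qquad\frac1{nS^2}\sum_j\|e_j'\|^2\to0\quad\text{in probability}.$$

The vector $\gamma_jRg_j$ lies in $V$. Its norm is at least $\frac12S|\langle\theta,g_j\rangle|$, where $\theta\in V$ is a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$. Let $\tau\to0$ slowly enough. By Lemma 2(c) and Markov's inequality, with probability $1-o(1)$, all but an $o(1)$ fraction of the neurons satisfy
$$|\langle\theta,g_j\rangle|\ge\tau\qquad\text{and}\qquad\|e_j'\|\le\tau^2S .$$
These neurons make an angle $O(\tau)$ with $V$, so $\mathcal A(W_e^{(T+1)})\to1$.

Finally, suppose that $r=1$ and $\phi=\sigma$ is even. Then
$$\big\|f_W-\sigma(\langle\theta_1,\cdot\rangle)\big\|_{L^p}\le\frac Cn\sum_j\min_\pm\|\hat w_j\pm\theta_1\|\le C\sqrt{1-\mathcal A(W)} .$$
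The predictor $\sigma(\langle\theta_1,\cdot\rangle)$ is optimal because the label noise is symmetric and the loss is convex. This proves the claim about $L$. ∎

**Lemma 2.** *Under the assumptions of Lemma 1, suppose also that $B\le d^2$. Then:*

*(a)* $\mathbb E\|\sum_jz_jg_j\|^2\le Cnd\Lambda^{k-1}\|z\|^2$ *for all* $z\in\mathbb R^n$;

*(b)* $\|\frac1n\sum_jg_jg_j^\top-\Sigma\|\le(\log d)^{C_0}\sqrt{d/B}+d^{-0.1}$ *w.o.p., for a constant $C_0$ independent of $B$;*

*(c)* $\Pr(|\langle\theta,g_j\rangle|\le\tau)\le C\tau+CB^{-1/2}$ *for all unit $\theta\in V$ and $\tau>0$.*

*Proof.* (a) For $i\ne j$, expand $\langle x^{(i)},x^{(j)}\rangle$ in an orthonormal basis of $\hat w_j^\perp$. Every linear form that appears has overlap at most $\Lambda$ with $\hat w_j$. By (6),
$$\big|\mathbb E\,\sigma_i'\sigma_j'\langle x^{(i)},x^{(j)}\rangle\big|\le Cd\Lambda^{k-1}.$$
For $i=j$ the bound is $Cd$. Since $n\Lambda^{k-1}\ge1$, it follows that
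$$\mathbb E\Big\|\sum_jz_j\sigma_j'x^{(j)}\Big\|^2\le Cnd\Lambda^{k-1}\|z\|^2 .$$
Multiplying this vector by $\rho/c_*$ costs a constant factor, by Hölder's inequality and hypercontractivity in each coordinate. This bounds the variance of $\sum_jz_jg_j$. By (7), its mean has squared norm at most $CBn\Lambda^{2k-2}\|z\|^2$, which is of smaller order.

(b) Let $\tilde g_j=B^{-1/2}\sum_\nu\zeta_{j\nu}x_\nu$. Then
$$\frac1n\sum_j\tilde g_j\tilde g_j^\top=\frac1{B\,\mathbb Ey^{2p-2}}\sum_{\nu,\nu'}A_{\nu\nu'}\rho_\nu\rho_{\nu'}x_\nu x_{\nu'}^\top,\qquad A_{\nu\nu'}=\frac{\sum_j\sigma_{j\nu}'\sigma_{j\nu'}'}{n\,\mathbb E\sigma'^2}.$$
By (6), $\mathbb E(A_{\nu\nu}-1)^2\le C\Lambda$, and $\mathbb EA_{\nu\nu'}^2\le C\Lambda^{2k-2}$ for $\nu\ne\nu'$. So w.o.p.
$$\|A-I\|\le(\log d)^C\big(\Lambda^{1/2}+B\Lambda^{k-1}\big)\le d^{-0.12}.$$
We may therefore replace $A$ by $I$, at the cost of a factor $1\pm d^{-0.12}$ in the semidefinite order. Replacing $\rho_\nu$ by $y_\nu^{p-1}$ then costs at most $d^{1+o(1)}\Lambda^{k/2}\le1/d$ in norm, w.o.p.

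What remains is an empirical second moment matrix with mean $\Sigma$. Its vectors have squared norm at most $d(\log d)^C$ w.o.p., and truncating them at this level changes the mean by $d^{-\omega(1)}$. Matrix Bernstein with $u=\log^2d$ bounds the deviation by $(\log d)^C\sqrt{d/B}$.

Finally, $\tilde g_j-g_j=\langle\hat w_j,\tilde g_j\rangle\hat w_j$. The expansion of $z\sigma'(z)$ starts at degree $k-2$, so (6) gives
$$\|\langle\hat w_j,\tilde g_j\rangle\|_{L^2}\le C+C\sqrt B\Lambda^{k-2}\le C .$$
Gershgorin's theorem, applied to the Gram matrix of the $\hat w_j$, gives $\|\frac1n\sum_j\hat w_j\hat w_j^\top\|\le2\Lambda$. Hence the matrices with rows $g_j/\sqrt n$ and $\tilde g_j/\sqrt n$ differ by at most $d^{-0.12}$ in norm, w.o.p. This proves (b).

(c) The variable $\langle\theta,v_j\rangle$ has bounded third moment. By the argument for (7), its variance is $\theta^\top\Sigma\theta+O(\Lambda)$, which is bounded away from zero. The Berry–Esseen theorem gives the claim. ∎

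**Lemma 3.** *For large $d$, some $h\in[1/H,H]$ satisfies (9), and every such $h$ satisfies (10). One such $h$ lies on any geometric grid of ratio $\exp(3^{-T})$ covering $[1/H,H]$.*

*Proof.* Since $\pi_{N,t}\le N\kappa_{N,t}$, Equation (8) gives $\beta_{t+1}\le(1+HN^2)\beta_t$. Hence
$$1\le\beta_t\le e^{O(T^4)},\qquad e^{-O(T^4)}\le h_t\le H ,$$
which is the first part of (10).

We compare (8) with a version in which depth is continuous. Using the same numbers $h_t$, define
$$\psi_0(u,s)=u,\qquad\psi_{t+1}(u,s)=\psi_t(u,s)+h_ts\int_0^u\psi_t(v,s)^2\,dv .$$
Then $\psi_t$ is a non-negative combination of the monomials $s^iu^{2i+1}$ with $0\le i\le2^t-1$. By (8), $\pi_{m,0}=m$ and $\pi_{m,t+1}=\pi_{m,t}+h_ts\sum_{a<m}\pi_{a,t}^2$. Comparing sums with integrals, induction on $t$ gives
$$\psi_t(\max\{m-t,0\},s)\le\pi_{m,t}(s)\le\psi_t(m,s).$$
Set $J_t=\big(\frac{N+1}{N-T}\big)^{2^{t+1}}$. It follows that for $t\le T$,
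$$\kappa_{N,t}(s)\le\psi_t(N+1,s)\le J_t\,\pi_{N,t}(s). \tag{14}$$
Because $N/T\to\infty$ and $2^T=O(\log d)$, we have $\prod_{t\le T}J_t=\exp(O(2^TT/N))=d^{o(1)}$.

Equations (9) and (14) give the bound on $\alpha_T$. Equations (8) and (14) give
$$\alpha_t^2\le J_t^2\,\alpha_{t+1}/h_t ,$$
and hence the bound on $\alpha_{T-1}$. Dividing this inequality by $\alpha_t$ and multiplying over times, the product telescopes to $\prod_{u<t}\alpha_u\le d^{o(1)}\alpha_t$. This completes (10).

We turn to the existence of $h$. For $h=1/H$, we have $h_t\le1/H$, and induction gives $\pi_{N,T}(\lambda)\le2N$.

For $h=H$, let $X_t=\psi_t(N+1,1)$, and let $Y_t$ be the contribution of its monomial of highest degree. Put $D=2^{T+1}$. By (14), $h_t\ge H/X_t$. For $t<T$, the definition of $\psi$ gives
$$Y_{t+1}\ge h_t(N+1)Y_t^2/D,\qquad X_{t+1}-Y_{t+1}\le X_t+h_t(N+1)(X_t^2-Y_t^2).$$
Write $X_t=(1+\mu_t)Y_t$, so that $\mu_0=0$. As long as $\mu_t\le1$,
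$$\mu_{t+1}\le4D/H+3D\mu_t,\qquad Y_{t+1}\ge\frac{H}{2D}\,Y_t\ge Y_t .$$
Since $(7D)^T=e^{O(T^2)}=o(H)$, induction gives $\mu_t\le(7D)^t/H\le1$ throughout. Thus $Y_T\ge1$. By (14) and the choice of $T$,
$$\pi_{N,T}(\lambda)\ge J_T^{-1}Y_T\,\lambda^{2^T-1}\ge d .$$
The quantity $\pi_{N,T}(\lambda)$ is continuous in $h$, so it crosses the whole interval in (9).

Lastly, let $Z_t$ be the largest value of $|\partial\log\kappa_{m,t}(s)/\partial\log h|$ over $m\le N$ and $s\in\{1,\lambda\}$. Equation (8) gives $Z_0=0$ and $Z_{t+1}\le1+3Z_t$, so $Z_T\le3^T$. Hence (9) holds on an interval of values of $\log h$ whose length is at least $0.001\cdot3^{-T}\log d$. For large $d$ this interval contains a point of the grid, and the grid has $O(T^33^T)=\mathrm{polylog}(d)$ points. ∎
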